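# Non-gradient errors in score-based normalizing flows: vanishing loss along arbitrary density paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based normalizing flows solve the Fokker–Planck equation by minimizing a flow matching loss, in which each particle carries its score through an ODE. When this ODE is initialized and solved exactly, the loss bounds the error. We ask whether the bound survives a small error in the carried score, and prove a dichotomy on the torus in every dimension $d\ge2$. If the initial score is a gradient, the bound is stable. If it is not a gradient, however close it is to the true score, then every smooth path of densities starting at the initial density is the limit of a sequence whose loss tends to zero. We then show that forward Euler, classical Runge–Kutta and related methods cause the same failure from exact initial data. For them, bounded velocities with arbitrarily slowly growing Lipschitz constants suffice. For forward Euler this growth condition is sharp.

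## 1. Introduction

The Fokker–Planck (FP) equation is a continuity equation whose velocity is the drift minus a multiple of the score, the gradient of the log-density. One can therefore solve it by proposing a velocity field, moving particles with it, and penalizing the mismatch with the velocity that their score dictates. Zhou, Osher and Li [1] formulate this as a mean field control problem. In their score-based normalizing flow, each particle carries a value of the score and updates it by an ODE, which is integrated by forward Euler.

An attraction of the method is that its loss is a certificate. It bounds the Kullback–Leibler (KL) divergence from the true solution, with a constant that does not depend on the velocity field. This matters because the field is chosen by an optimizer and its derivatives are not known in advance.

The certificate assumes that the carried score is exact. In practice the initial score may be fitted to data, and the ODE is always discretized. The loss never compares the carried score with the actual density of the particles. This leads to the question: *does a small loss still certify the solution when the carried score is slightly wrong?*

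We show that the answer depends on whether the error is a gradient.

- **Inexact initial scores (Theorem 1).** Gradient errors are harmless. Any other smooth error, of any size, allows the particles to follow an arbitrary smooth flow at vanishing loss. This holds in continuous time, so an accurate integrator does not help.
- **Discretization (Theorem 2).** Standard Runge–Kutta methods create a non-gradient error from exact data, and the same conclusion follows. For forward Euler, even the sum of all local truncation errors can tend to zero.
- **Remedies (Theorem 3).** For forward Euler, a uniform Lipschitz bound restores the certificate, with no bound on the second derivatives that the scheme uses. A symplectic score update tolerates much larger Lipschitz constants.

### Related work

The score ODE and the self-consistency loss go back to Shen et al. [2], who prove a Wasserstein bound for a Sobolev-norm loss under uniform bounds on several derivatives of the velocity. KL bounds for the $L^2$ loss appear in [3, 4], and [5] develops related algorithms. The convergence theorem of [1] treats one time step of a linear model, and the effect of the time discretization is left there as an open direction.

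The closest work is that of Zhou and Li [6]. They allow the initial score to be fitted, write down the linear equation for the error of the carried score, and introduce damping to limit it. Their stability theorem assumes exact initialization and exact transport. To our knowledge, no earlier result determines what the loss controls without these assumptions.

For diffusion samplers, weighted divergence-free score errors do not affect the marginals [7], while small errors in the tails can destroy Wasserstein convergence [8]. There the score is a given function and is not transported. Xu and Li [9] show that forward Euler with the exact score can fail by losing regularity. The dependence of learned flows on their solvers is studied in [10, 11].

We borrow several ideas. Fast oscillation in one direction is the basic device of convex integration [12]. A non-gradient score makes volume path-dependent, as a Weyl connection does for length [13]. The correlation of an oscillating field with a shear in Section 4 is modeled on the mean electromotive force of dynamo theory [14]. The matrix $Q$ in that section is the classical obstruction to symplecticity [15, 16].

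Section 2 sets up the problem. Section 3 proves the dichotomy, Section 4 treats Runge–Kutta methods, and Section 5 gives the convergence analysis.

## 2. Theoretical background

We work on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. For a vector field, $\nabla f=(\partial_jf_i)$ is the Jacobian matrix, measured in the operator norm. A field is a *gradient* if it equals $\nabla\lambda$ for a smooth function $\lambda$ on $\mathbb T^d$. Unless stated otherwise, $C$ depends only on $d,T,\varepsilon,b,\rho_0$, and on the field $g$ and the Runge–Kutta method when these are present.

### 2.1. The flow matching loss

Let $b$ be a smooth drift, $\rho_0$ a smooth positive probability density, and $\varepsilon>0$. Let $\rho^*$ solve
$$\partial_t\rho^*+\nabla\cdot(\rho^*b)=\varepsilon\Delta\rho^*,\qquad \rho^*_0=\rho_0,\qquad t\in[0,T]. \tag{1}$$
We write $s^*=\nabla\log\rho^*$ and $f^*=b-\varepsilon s^*$, so that $\partial_t\rho^*+\nabla\cdot(\rho^*f^*)=0$.

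Given a smooth velocity field $f$, the score-based normalizing flow is
$$\dot X_t=f,\qquad \dot l_t=-\nabla\cdot f,\qquad \dot S_t=-\nabla f^\top S_t-\nabla(\nabla\cdot f), \tag{2}$$
with all fields evaluated at $(t,X_t)$. We start from $X_0\sim\rho_0$, $l_0=\log\rho_0(X_0)$ and $S_0=s_0(X_0)$, where $s_0$ is a smooth vector field. The density $\rho_t$ of $X_t$ satisfies $l_t=\log\rho_t(X_t)$. The loss is
$$\mathcal L(f)=\int_0^T\mathbb E\,\big|f(t,X_t)-b(X_t)+\varepsilon S_t\big|^2\,dt. \tag{3}$$
For $s_0=\nabla\log\rho_0$, this is the objective of [1].

Throughout, $g$ is an arbitrary smooth field on $[0,T]\times\mathbb T^d$, and $\tilde\rho$ solves $\partial_t\tilde\rho+\nabla\cdot(\tilde\rho g)=0$ with $\tilde\rho_0=\rho_0$. Every smooth path of positive probability densities starting at $\rho_0$ arises in this way, by solving a Poisson equation for $\tilde\rho g$. We put
$$\hat s=(b-g)/\varepsilon .$$
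This is the false score that would make the residual of $g$ vanish.

### 2.2. Transport of the carried score

For an orientation-preserving diffeomorphism $\Phi$ and a field $\sigma$, define $\Phi_\star\sigma$ by
$$(\Phi_\star\sigma)\circ\Phi=\nabla\Phi^{-\top}\big(\sigma-\nabla\log\det\nabla\Phi\big). \tag{4}$$

**Proposition 1.** *We have $(\Phi\circ\Psi)_\star=\Phi_\star\Psi_\star$, and $\Phi_\star\nabla\log p=\nabla\log(\Phi_\#p)$ for positive densities $p$. The circulation of $\Phi_\star\sigma$ along the image of a loop equals the circulation of $\sigma$ along that loop. In particular, $\Phi_\star\sigma$ is a gradient if and only if $\sigma$ is. If $\Phi_t$ is the flow of $f$, then $S_t=((\Phi_t)_\star s_0)(X_t)$.*

*Proof.* The statements about $\Phi_\star$ follow from the chain rule and change of variables. For the last one, (2) and Liouville's formula give $\frac d{dt}(\nabla\Phi_t^\top S_t)=-\frac d{dt}\nabla\log\det\nabla\Phi_t$. ∎

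## 3. Inexact initial scores

**Theorem 1 (Dichotomy).** *Let $d\ge2$ and let $s_0$ be smooth.*

*(a) Suppose $s_0$ is a gradient and $\eta:=\|s_0-\nabla\log\rho_0\|_\infty\le1$. Then every smooth $f$ satisfies*
$$\sup_t\|\rho_t-\rho^*_t\|_{L^1}^2+\int_0^T\mathbb E|f-f^*|^2(t,X_t)\,dt\le C\big(\mathcal L(f)+\eta^2\big).$$

*(b) Suppose $s_0$ is not a gradient. Then for every smooth $g$ there are smooth fields $f^J$ such that, as $J\to\infty$,*
$$\mathcal L(f^J)\to0,\qquad \int_0^T\mathbb E|f^J-g|^2(t,X^J_t)\,dt\to0,\qquad \sup_t \mathrm{D}_{\rm KL}(\rho^J_t\,\|\,\tilde\rho_t)\to0 .$$

Case (b) holds for an open dense set of initial scores, including $\nabla\log\rho_0+\eta e_1$ for every $\eta\neq0$. The limit $\tilde\rho$ may stand still, or move away from equilibrium with increasing free energy. Since (2) depends continuously on $f$ in $C([0,T];C^2)$, the $f^J$ can be taken from any class of networks that is dense in that space.

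Part (a) adapts the entropy argument of [3, 4, 6].

*Proof of (a).* Write $s_0=\nabla\log p_0$ for a probability density $p_0$, and let $p_t$ be its push-forward under the flow of $f$. The ratio $p_t/\rho_t$ is constant along particles, so $|\log(p_t/\rho_t)|\le C\eta$. Also $\mathrm D_{\rm KL}(p_0\|\rho_0)\le C\eta^2$.

Put $u=f-f^*$ and $h=\log(p_t/\rho^*_t)$. By Proposition 1, the residual in (3) is $r=u+\varepsilon\nabla h$. Hence
$$\frac d{dt}\mathrm D_{\rm KL}(p_t\|\rho_t^*)=\int u\cdot\nabla h\;p_t\le\frac1{2\varepsilon}\int(|r|^2-|u|^2)\,p_t .$$
Integrate in time, and use Pinsker's inequality and the bound on $p_t/\rho_t$. ∎

The idea behind (b) is as follows. A non-gradient score has a loop with nonzero circulation. We drag thin sheets of particles many times around such loops, after which they report a much higher density than they have. We then dilate the sheets until the reported density matches that of their surroundings. They become nearly empty walls that the carried score does not register. Finally, a small sawtooth compression shifts the score between the walls by any prescribed amount. Its steep parts lie inside the walls, where the loss has almost no weight.

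**Lemma 1 (Resetting the score).** *Let $d\ge2$. Let $\rho$ be a smooth positive probability density, $\sigma$ a smooth field that is not a gradient, $\hat\sigma$ any smooth field, and $\delta>0$. There are $\kappa\in(0,\delta]$ and a smooth $f$ on $[0,\kappa]$, vanishing near both end times, such that the solution of (2) with $X_0\sim\rho$ and $S_0=\sigma(X_0)$ satisfies*
$$\int_0^\kappa\mathbb E\big(|f|^2+|S_t|^2\big)dt\le\delta,\qquad \sup_t\mathbb E|l_t-l_0|\le\delta,\qquad \mathbb E|S_\kappa-\hat\sigma(X_\kappa)|^2\le\delta. \tag{5}$$

*Proof.* *Step 1. Reductions.* The first bound in (5) gives $\mathbb E|X_\kappa-X_0|^2\le\kappa\delta$. Since $\delta$ is arbitrary, it does not matter whether a fixed smooth field is evaluated at $X_0$ or at $X_\kappa$. By Proposition 1, the carried score remains a non-gradient after any flow. We can therefore add the components of $\hat\sigma-\sigma$ one after another, and it suffices to treat $\hat\sigma=\sigma+\beta e$, with $\beta$ a smooth function and $e$ a unit vector.

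Speeding up a flow from $[0,1]$ to $[0,\kappa]$ multiplies $\int\mathbb E|f|^2$ by $1/\kappa$ and $\int\mathbb E|S|^2$ by $\kappa$. So it suffices to find flows on $[0,1]$ for which $\sup_t\mathbb E|S_t|^2$ stays bounded while the other quantities in (5) tend to zero.

*Step 2. Loops with nonzero circulation.* We claim that there are nonzero orthogonal vectors $k,v\in\mathbb Z^d$, with $k/|k|$ arbitrarily close to $e$, such that
$$H(y):=\frac1{2\pi}\int_0^{2\pi}\sigma(y+sv)\cdot v\,ds\neq0\quad\text{for almost every }y, \tag{6}$$
possibly after a preliminary flow that is arbitrarily small in $C^\infty$.

If $\nabla\sigma$ is symmetric, then $\sigma$ is a gradient plus a constant vector $\bar\sigma\ne0$, and $H=\bar\sigma\cdot v$. Take $k$ not parallel to $\bar\sigma$, and an integer vector $v\perp k$ with $\bar\sigma\cdot v\neq0$.

Otherwise, put $\xi_v=(\nabla\sigma^\top-\nabla\sigma)v$. Choose $v_0$ close to a unit vector in $e^\perp$, with rationally independent coordinates and $\xi_{v_0}\not\equiv0$. The linear flow in direction $v_0$ is minimal. By compactness, every segment of some fixed length in this direction meets $\{\xi_{v_0}\ne0\}$, and this property persists for nearby directions. Choose an integer vector $v$ in such a direction, and an integer vector $k\perp v$ with direction close to $e$.

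Let $\Psi_a=\mathrm{id}+a\xi_v$, and let $H_a$ be the function (6) for the field $(\Psi_a^{-1})_\star\sigma$. Then $2\pi H_a(y)$ is the circulation of $\sigma$ along the loop $s\mapsto\Psi_a(y+sv)$. Integration by parts gives
$$\partial_aH_a(y)\big|_{a=0}=\frac1{2\pi}\int_0^{2\pi}|\xi_v(y+sv)|^2ds>0\qquad\text{for every }y .$$
Thus the zero sets of $H_a$ are pairwise disjoint for small $a$, and all but countably many have measure zero. An isotopy from the identity to $\Psi_a^{-1}$, with $a$ small, proves the claim. Its contribution to (5) is negligible.

We may now change the target slightly in $L^2(\rho)$, replacing $e$ by $k/|k|$ and cutting $\beta$ off near $\{H=0\}$. So assume $\hat\sigma=\sigma+\beta k$. Assume also that there is a smooth function $\chi$ with values in $[0,1]$, invariant under translations along $v$, supported in $\{H\neq0\}$, and equal to $1$ on the support of $\beta$.

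*Step 3. The shear.* Let $m>0$ be small and put $L=\frac34\log(1/m)$. Let $R:\mathbb T\to[0,1]$ be smooth, supported in an arc $I$ of length $m$, and equal to $1$ on half of $I$. Let $\mu_1,\mu_2:[0,1]\to[0,1]$ be smooth, equal to $0$ near $t=0$ and to $1$ near $t=1$, with $\mu_1=1$ wherever $\mu_2\ne0$. We suppress the dependence on $t$.

Let $1/\ell$ be a large integer. For a function $F(y,\theta)$ on $\mathbb T^d\times\mathbb T$, write $F^\ell(y)=F(y,k\cdot y/\ell)$, and write $\langle F\rangle$ for its mean in $\theta$. In the rest of this proof, $C$ and $O(1)$ may depend on the objects fixed so far, but not on $m$ or $\ell$. The constants in $O(\ell)$ may also depend on $m$.

Define
$$q(y,\theta)=\mu_1L\,R(\theta)\frac{\chi(y)}{H(y)},\qquad G(y)=y+q^\ell(y)\,v .$$
The function $q^\ell$ is invariant along $v$. Hence $G$ is a volume-preserving diffeomorphism with inverse $y-q^\ell(y) v$. Put
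$$\varphi=\int_0^q\sigma(y+sv)\cdot v\,ds,\qquad \Gamma=\sigma(y+qv)-\int_0^q\nabla\sigma(y+sv)^\top v\,ds .$$
Differentiating $\varphi^\ell$ gives the exact identity
$$(G^{-1})_\star\sigma=\nabla G^\top(\sigma\circ G)=\nabla\varphi^\ell+\Gamma^\ell. \tag{7}$$
The integrand defining $\varphi$ is periodic in $s$ with mean $H(y)$. Therefore
$$\varphi=\mu_1LR\chi+O(1),\qquad |\nabla_y\varphi|+|\Gamma|\le CL, \tag{8}$$
and for $\theta\notin I$ we have $\varphi=0$ and $\Gamma=\sigma(y)$.

*Step 4. The dilation and the sawtooth.* Put $\gamma_0(y)=\log\langle e^\varphi\rangle$ and $\omega=Re^\varphi/\langle Re^\varphi\rangle$. Since $me^L=m^{1/4}$, (8) gives
$$|\gamma_0|+|\nabla\gamma_0|\le CLm^{1/4},\qquad\text{and}\qquad e^{-\varphi}\omega\le Cm^{-1/4}\ \text{ wherever }\mu_2\beta\ne0. \tag{9}$$
Let $\bar k=k/|k|^2$. Define periodic functions $\psi,Z_0,Z_1$, vanishing at $\theta=0$, by
$$\partial_\theta\psi=\mu_2\beta(\omega-1),\qquad \partial_\theta Z_0=e^{\varphi-\gamma_0}-1,\qquad \partial_\theta Z_1=e^{\varphi-\gamma_0}(\psi-\gamma_1)-\bar k\cdot\nabla_yZ_0 .$$
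The first two right-hand sides have zero mean, and $\gamma_1(y)$ is chosen so that the third does too.

Let $Z=Z_0+\ell Z_1$ and $\Xi(y)=y+\ell Z^\ell(y)\bar k$. Then $\det\nabla\Xi=(1+\partial_\theta Z+\ell\,\bar k\cdot\nabla_yZ)^\ell$, so
$$\log\det\nabla\Xi=\big(\varphi-\gamma_0+\ell(\psi-\gamma_1)+\ell^2E\big)^\ell, \tag{10}$$
where $E$ is smooth in $(t,y,\theta,\ell)$ up to $\ell=0$. For small $\ell$, the map $\Xi$ is a local diffeomorphism homotopic to the identity, and hence a diffeomorphism. Moreover, $\nabla\Xi=I+(e^{\varphi-\gamma_0}-1)P+O(\ell)$, where $P$ is the orthogonal projection onto $k$.

*Step 5. Estimates.* Let $f$ be the velocity field of the isotopy $\Phi_t=\Xi_t\circ G_t^{-1}$, which starts at the identity. Put $Y_t=G_t^{-1}(X_0)$. The phase $\theta=k\cdot Y_t/\ell$ does not depend on $t$, so $\dot X_t=-(\partial_tq)\,v+O(\ell)$. By (4), (7) and (10),
$$S_t=\big(I+(e^{\gamma_0-\varphi}-1)P\big)\big(\Gamma+\nabla\gamma_0+\mu_2\beta(1-\omega)k\big)+O(\ell), \tag{11}$$
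with the right side evaluated at $(Y_t,\theta)$. Take $\ell$ small enough that every $O(\ell)$ term is at most $m$.

If $\theta\notin I$, then $Y_t=X_0$ and $\varphi=\omega=0$. By (9)–(11),
$$|\dot X_t|+|l_t-l_0|+|S_t-\sigma(X_0)-\mu_2\beta(X_0)k|\le CLm^{1/4}.$$

The event $\theta\in I$ has probability at most $Cm$. On it, $|\dot X_t|+|l_t-l_0|\le CL$. The matrix in (11) is bounded, because $\varphi\ge-C$, and it maps $k$ to $e^{\gamma_0-\varphi}k$. So (8) and (9) give $|S_t|\le Cm^{-1/4}$ on this event.

Altogether, uniformly in $t$,
$$\mathbb E\Big(|\dot X_t|^2+|l_t-l_0|^2+|S_t-\sigma(X_0)-\mu_2\beta(X_0)k|^2\Big)\le CL^2m^{1/2}.$$
Letting $m\to0$ gives the flows required in Step 1. ∎

*Proof of Theorem 1(b).* Divide $[0,T]$ into $J$ equal windows, and put $\delta=J^{-3}$. At the start $t_j$ of each window, the density is smooth and positive, and the carried score is not a gradient. Apply Lemma 1 with $\hat\sigma=\hat s(t_j,\cdot)$. On the rest of the window take $f=\zeta(t)g$, where $\zeta$ is smooth, takes values in $[0,1]$, vanishes near the two end times, and equals $1$ outside a set of length $\delta$.

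Between resets, $|\dot X|\le C$ and $|\dot S|\le C(1+|S|)$. Hence $\mathbb E|S_t-\hat s(t,X_t)|^2\le CJ^{-2}$ there, and the residual is $(\zeta-1)g+\varepsilon(S-\hat s)$. Each reset contributes at most $C\delta$ to the loss. Therefore
$$\mathcal L(f)\le CJ^{-2},\qquad \int_0^T\mathbb E|f-g|^2dt\le CJ^{-2}.$$
Finally,
$$\frac d{dt}\big(l_t-\log\tilde\rho_t(X_t)\big)=-\nabla\cdot(f-g)-(f-g)\cdot\nabla\log\tilde\rho_t .$$
By the second bound in (5), the time integral of the first term has expectation $O(J\delta)$. That of the second term has expectation $O(J^{-1})$. Thus $\mathrm D_{\rm KL}(\rho_t\|\tilde\rho_t)\le C/J$ for all $t$. ∎

## 4. Runge–Kutta discretizations

In this section the initial score is exact. Let $\tau=T/N$ and $t_n=n\tau$. We integrate (2) by an explicit Runge–Kutta method with coefficients $a_{ij}$, weights $w_i$ summing to one, and nodes $c_i\in[0,1]$. We write $(X_n,l_n,S_n)$ for the iterates, $(X_{n,i},S_{n,i})$ for the stage values, and $\rho_n$ for the density of $X_n$. The discrete loss is
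$$\mathcal L_\tau(f)=\tau\sum_{n<N}\mathbb E\max_i\big|f(t_n+c_i\tau,X_{n,i})-b(X_{n,i})+\varepsilon S_{n,i}\big|^2 .$$
Up to a constant, it dominates any quadrature of the residual over the stages. For forward Euler it is the expectation of the training loss of [1].

Put $Q_{ij}=w_ia_{ij}+w_ja_{ji}-w_iw_j$. We assume that for some $c\in[0,1)$,
$$\nu:=\sum_{i,j:\ c_i=c_j\in\{c,\,c+1\}}Q_{ij}\ \neq0. \tag{12}$$
Since $Q_{ii}=-w_i^2$, this holds for every explicit method with distinct nodes, including forward Euler, Heun and explicit midpoint. It also holds for classical RK4, with $c=\frac12$ and $\nu=-\frac19$, and for Dormand–Prince, with $c=\frac3{10}$.

For forward Euler, we define the *local error* of step $n$ as the distance between its output and the exact solution of (2) over that step, computed from the same data with the field $f(t_n,\cdot)$.

**Theorem 2.** *Let $d\ge2$, let $s_0=\nabla\log\rho_0$, and assume (12). For every smooth $g$ there are $C$ and $K_0$ with the following property. Whenever $K_0\le K\le\tau^{-1/2}$, there is a smooth $f$ with $\|f\|_\infty\le C$ and $\|\nabla f\|_\infty\le K$ such that*
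$$\mathcal L_\tau(f)+\max_n\|\rho_n-\tilde\rho_{t_n}\|_\infty\le CK^{-1/3}.$$
*The bound on the loss holds along every trajectory, and hence for every finite sample. For forward Euler, the local errors along every trajectory sum to at most $CK^{-1/3}$.*

Thus $K$ may diverge as slowly as we like as $\tau\to0$. The stability number $\tau K$ tends to zero, every step is invertible, and no vacuum forms. The truncation error creates a weak oscillating curl in the carried score, and a shear then converts it into a large mean error.

**Lemma 2 (Discrete reset).** *Assume $d\ge2$ and (12). For each $M$ there is $C_M$ such that the following holds when $C_M\le K\le\tau^{-1/2}$. Let $\sigma$ and $\beta$ be a smooth field and a smooth function bounded by $M$, and let $e_i$ be a coordinate vector. There is a field $f$ on a time interval made of whole steps, of length at most $C_MK^{-1/2}$, that vanishes at both end times and satisfies*
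$$|f|+|\nabla\cdot f|\le\tau,\qquad\|\nabla f\|_\infty\le K.$$
*Starting from any $(x,\sigma(x))$, all stage values of $S$ are bounded by $C_M$, and the final value satisfies*
$$|S-\sigma(x)-\beta(x)e_i|\le C_MK^{-1/2}.$$
*For forward Euler, the local errors sum to at most $C_MK^{-1/2}$.*

*Proof.* Relabel the coordinates so that $i=2$. Constants may depend on $M$, but not on derivatives of $\sigma$ or $\beta$, except in the terms $O(\ell)$. It suffices to prescribe $f$ at the stage times and to interpolate with a partition of unity.

*Step 1. A cell system.* Let $U(x,y)$ and $\psi(x,y)$ be smooth on $\mathbb T^d\times\mathbb T^d$, with zero mean in $y$ and $\nabla_y\cdot U=0$. For an integer $1/\ell$, put
$$W=-\nabla_y\Delta_y^{-1}(\psi+\nabla_x\cdot U),\qquad F(x)=\ell\,U(x,x/\ell)+\ell^2W(x,x/\ell).$$
Then $\nabla\cdot F=-\ell\psi+\ell^2\nabla_x\cdot W$. Consequently,
$$\nabla F=\nabla_yU+O(\ell),\qquad\nabla(\nabla\cdot F)=-\nabla_y\psi+O(\ell).$$
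A *block* $[U,\psi,\zeta]$ consists of four steps, starting at some $t_n$, with $f(t_n+s\tau,\cdot)=\zeta(s)F/\tau$ at the stage times. We use the two profiles
$$\zeta^{\rm osc}=\mathbf 1_{\{1+c\}}-\mathbf 1_{\{3+c\}},\qquad\zeta^{\rm sh}=\mathbf 1_{[1,2)}.$$
Both vanish at $s=0$ and $s=4$, so blocks can be concatenated.

Put $Y=X/\ell$. For a fixed finite sequence of blocks, all stage values of $(Y,S)$ agree, up to a uniform error $O(\ell)$, with those of the same method applied with unit step to
$$Y'=\zeta\,U(x,Y),\qquad S'=\zeta\big(\nabla_y\psi(x,Y)-\nabla_yU(x,Y)^\top S\big). \tag{13}$$
Here $x$ is the frozen starting position, while $X$ and $l$ change by $O(\ell)$. The same approximation holds for the exact flow over a step with a frozen field. We choose $\ell$ last, so it suffices to study (13).

*Step 2. The defect of one block.* View the four steps as one Runge–Kutta step, with weights $\bar w_I$, coefficients $\bar a_{IJ}$ and profile values $\zeta_I$. For $\zeta^{\rm osc}$ we have $\sum_I\bar w_I\zeta_I=0$ and
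$$2\sum_{I,J}\bar w_I\bar a_{IJ}\zeta_I\zeta_J=\sum_{\text{steps}}\sum_{i,j}Q_{ij}\zeta_i\zeta_j+\Big(\sum_I\bar w_I\zeta_I\Big)^2=2\nu .$$
Let $U(y)$ and $\psi(y)$ have bounded derivatives, let $\vartheta$ be small, and put $z_I=\sum_J\bar a_{IJ}\zeta_J$. The stages of the block $[\vartheta U,\psi,\zeta^{\rm osc}]$ are
$$Y_I=Y+\vartheta z_IU+O(\vartheta^2),\qquad S_I=S+z_I\nabla\psi+O\big(\vartheta(1+|S|)\big).$$
Substituting these into the update gives $Y^+=Y+O(\vartheta^2)$ and
$$S^+=S+\vartheta\nu\big(\nabla^2\psi\,U-\nabla U^\top\nabla\psi\big)+O\big(\vartheta^2(1+|S|)\big). \tag{14}$$
Consider the two pairs
$$U^1=\sin y_1\,e_2,\quad \psi^1=\cos y_1\sin y_2,\qquad\quad U^2=-\cos y_1\,e_2,\quad \psi^2=\sin y_1\sin y_2 .$$
For them, the bracket in (14) equals $-\cos y_2\,e_1\mp\sin y_1\cos y_1\sin y_2\,e_2$. The sum of the two brackets is $-2\cos y_2\,e_1$, which is not a gradient.

*Step 3. Three phases.* Put
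$$q=\lceil C_1/(\tau K)\rceil,\qquad\vartheta=1/q,\qquad p=\lceil K^{1/2}\rceil,\qquad a=-2\nu/p,$$
where $C_1\geq1$ is a large constant. Note that $\vartheta\le1/K$.

First, repeat $q$ times the two blocks $[\vartheta U^j,\psi^j/p,\zeta^{\rm osc}]$, $j=1,2$. By (14) and the discrete Gronwall inequality, $Y$ changes by $O(\vartheta)$ and
$$S=\sigma(x)+a\cos Y_2\,e_1+O(\vartheta).$$

Second, repeat $pq$ times the block $[U,\psi,\zeta^{\rm sh}]$ with
$$U=\Lambda\sin y_2\,e_1,\qquad\psi=\Lambda\Big(\sigma_1(x)\sin y_2+\frac a4\sin2y_2\Big),\qquad\Lambda=\frac{\vartheta\beta(x)}\nu .$$
Only $Y_1$ and $S_2$ change, and the right side of (13) depends on neither. Since $\sum_I\bar w_I\zeta_I=1$ for this profile, each block adds to $S_2$ the amount
$$\Lambda\Big((\sigma_1-S_1)\cos Y_2+\frac a2\cos2Y_2\Big)=-\frac{\Lambda a}2+O(\vartheta^2)=\frac{\beta}{pq}+O(\vartheta^2).$$
So this phase adds $\beta e_2+O(p\vartheta)$ to $S$.

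Third, repeat the first phase with $-\psi^j$ in place of $\psi^j$. This removes $a\cos Y_2\,e_1$, up to $O(\vartheta)$.

The total error is $O(p\vartheta)=O(K^{-1/2})$, and $S$ is bounded at all stages. The duration is at most $20pq\tau\le CK^{-1/2}$. In every block the cell velocity has Lipschitz constant at most $C\vartheta$, which is at most $\tau K/2$ for large $C_1$. The bounds on $f$ follow by taking $\ell$ small.

*Step 4. Local errors of forward Euler.* In the second phase, Euler is exact for (13). In a step of the other phases, along the exact flow of the frozen field, $Y_1$ is constant, $Y_2$ moves by $O(\vartheta)$, and $S_2$ moves by $O(1/p)$. The right side of the equation for $S$ therefore changes by $O(\vartheta/p)$. Summing over $O(q)$ steps gives $O(1/p)$. ∎

*Proof of Theorem 2.* Since $\tau K$ is small, every step map is a diffeomorphism. So $S_n$ is always a smooth function of $X_n$.

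Divide $[0,T]$ into $J=\lfloor K^{1/6}\rfloor$ windows of comparable length, made of whole steps. At the start of each window, apply Lemma 2 to each coordinate in turn, so that $|S-\hat s(t,X)|\le CK^{-1/2}$. On the rest of the window take $f=g$, except that $f=0$ at its two end times. There $|S_{n+1}-S_n|\le C\tau(1+|S_n|)$, and hence $|S-\hat s|\le C/J$ at all stages. For large $K_0$ this keeps $|S|\le\|\hat s\|_\infty+1$ at the start of the next window. Thus one value of $M$ serves for all resets.

Call a step *regular* if $f=g$ at all its stage times. The other steps have total duration at most $CJK^{-1/2}$. The residual is $O(1/J)$ in regular steps and $O(1)$ otherwise. So the loss along each trajectory is at most
$$C(J^{-2}+JK^{-1/2})\le CK^{-1/3}.$$

The log-Jacobian of step $n$ is $\tau\sum_iw_i\nabla\cdot f(t_n+c_i\tau,X_{n,i})$, up to $O(\tau^2)$ times the squared Lipschitz constant in that step. In a regular step, the increments of $\log\rho_n(X_n)$ and $\log\tilde\rho_{t_n}(X_n)$ therefore agree up to $O(\tau^2)$. In any other step both are $O(\tau)$, because $\tau K^2\le1$. Summing gives the density bound.

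Finally, for forward Euler the local errors sum to $O(JK^{-1/2})$ in the resets and to $O(\tau)$ elsewhere. ∎

## 5. Convergence analysis

We now show that Theorem 2 is sharp for forward Euler. Write $f_n=f(t_n,\cdot)$ and $T_n=\mathrm{id}+\tau f_n$, and index $\rho^*$, $s^*$ and $f^*$ in the same way. The error is
$$\mathcal E=\max_{n\le N}\mathrm D_{\rm KL}(\rho_n\|\rho_n^*)+\tau\sum_{n<N}\mathbb E|f_n-f^*_n|^2(X_n).$$
The equations for $(X,S)$ in (2) are Hamiltonian, with Hamiltonian $f\cdot S+\nabla\cdot f$. We also consider the symplectic Euler scheme, which changes only the score update:
$$S_{n+1}=S_n-\tau\big(\nabla f_n(X_n)^\top S_{n+1}+\nabla(\nabla\cdot f_n)(X_n)\big). \tag{15}$$

**Theorem 3.** *Let $d\ge1$ and $K\ge1$, and let the $f_n$ be smooth with $\|\nabla f_n\|_\infty\le K$.*

*(a) For forward Euler with any smooth $s_0$, if $\tau\le e^{-CK}$, then*
$$\mathcal E\le e^{CK}\Big(\mathcal L_\tau+\tau+\|s_0-\nabla\log\rho_0\|^2_{L^2(\rho_0)}\Big).$$

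*(b) For (15) with $s_0=\nabla\log\rho_0$, if $\tau K^2\le1/C$, then $\mathcal E\le C(\mathcal L_\tau+\tau K^2)$.*

*Proof.* *Step 1. An entropy estimate.* Each $T_n$ is a diffeomorphism. Define $\lambda_0=\log\rho_0$ and $\lambda_{n+1}\circ T_n=\lambda_n-\tau\nabla\cdot f_n$, so that $l_n=\lambda_n(X_n)$. Put $\bar r_n=f_n-b+\varepsilon\nabla\lambda_n$. We claim that if $\tau K^2$ is small, then
$$\mathcal E\le C\Big(\tau\sum_{n<N}\|\bar r_n\|^2_{L^2(\rho_n)}+\tau K^2\Big). \tag{16}$$

Let $p_n=e^{\lambda_n}$. We have $|\log\det(I+A)-\operatorname{tr}A|\le d\|A\|^2$ for $\|A\|\le\frac12$. Hence
$$(p_{n+1}\circ T_n)\det\nabla T_n=e^{\delta_n}p_n,\qquad|\delta_n|\le C\tau^2K^2,$$
and so $|\log(p_n/\rho_n)|\le C\tau K^2$.

Put $h_n=\lambda_n-\log\rho_n^*$, $u_n=f_n-f_n^*$ and $\mathcal H_n=1+\int h_np_n$. The inequality $x|\log x|\le x\log x+1$ gives $\int|h_n|p_n\le\mathcal H_n$. Taylor's formula and the continuity equation for $\rho^*$ give
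$$h_{n+1}\circ T_n=h_n-\tau(\nabla\cdot u_n+u_n\cdot s_n^*)+O\big(\tau^2(1+|u_n|^2)\big).$$
Changing variables and integrating by parts, we obtain
$$\mathcal H_{n+1}\le\mathcal H_n+\tau\int u_n\cdot\nabla h_n\,p_n+C\tau^2\int(1+|u_n|^2)p_n+C\tau^2K^2\mathcal H_{n+1}.$$
Since $\varepsilon\nabla h_n=\bar r_n-u_n$, we have $2\varepsilon\,u_n\cdot\nabla h_n\le|\bar r_n|^2-|u_n|^2$. For small $\tau$ this yields
$$(1-C\tau^2K^2)\mathcal H_{n+1}+\frac\tau{4\varepsilon}\int|u_n|^2p_n\le\mathcal H_n+\frac\tau{2\varepsilon}\int|\bar r_n|^2p_n+C\tau^2K^2 .$$
Iterate from $\mathcal H_0=1$. The bound on $p_n/\rho_n$ gives $\mathrm D_{\rm KL}(\rho_n\|\rho_n^*)\le\mathcal H_n-1+C\tau K^2(\mathcal H_n+1)$, and (16) follows.

*Step 2. The symplectic update.* Differentiating the definition of $\lambda_{n+1}$ shows that $\nabla\lambda_n(X_n)$ satisfies (15). This is an instance of the exact-gradient property of symplectic schemes [16]. So $\bar r_n$ is the residual in $\mathcal L_\tau$, and (16) proves (b).

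*Step 3. The error of the Euler score.* Write $S_n=\sigma_n(X_n)$, and put
$$\alpha_n=\sigma_n-\nabla\lambda_n,\qquad r_n=f_n-b+\varepsilon\sigma_n,\qquad D_n=\sigma_{n+1}\circ T_n-\sigma_n.$$
Then $\bar r_n=r_n-\varepsilon\alpha_n$ and $D_n=-\tau(\nabla f_n^\top\sigma_n+\nabla(\nabla\cdot f_n))$. Comparing with the recursion for $\nabla\lambda_n$ gives
$$(I+\tau\nabla f_n^\top)\,\alpha_{n+1}\circ T_n=\alpha_n+\tau\nabla f_n^\top D_n .$$
We have $e^{-CK}\le\rho_n\le e^{CK}$, so we may use the unweighted $L^2$ norm $\|\cdot\|$ at the cost of factors $e^{CK}$. Thus
$$\|\alpha_n\|^2\le e^{CK}\Big(\|\alpha_0\|^2+\tau\sum_{j<n}\|D_j\|^2\Big). \tag{17}$$

*Step 4. The increments are controlled by the loss.* For $j\le N-2$, write $\varepsilon D_j=V_j+R_j$, where
$$V_j=(f_j-b)-(f_{j+1}-b)\circ T_j,\qquad R_j=r_{j+1}\circ T_j-r_j .$$
The field $V_j$ has Lipschitz constant at most $CK$. One integration by parts removes the second derivatives of $f_j$:
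$$\int D_j\cdot V_j=-\tau\int(\nabla f_j^\top\sigma_j)\cdot V_j+\tau\int(\nabla\cdot f_j)(\nabla\cdot V_j)\le\tau K\|\sigma_j\|\|V_j\|+C\tau K^2 .$$
Using $\varepsilon\|D_j\|^2=\int D_j\cdot(V_j+R_j)$ and $\|V_j\|\le\varepsilon\|D_j\|+\|R_j\|$, we find
$$\|D_j\|^2\le C\big(\|R_j\|^2+\tau^2K^2\|\sigma_j\|^2+\tau K^2\big).$$
Finally, $\varepsilon\sigma_j=r_j-u_j+\varepsilon s_j^*$. Substituting into (17) and (16) gives
$$\mathcal E\le e^{CK}\big(\mathcal L_\tau+\tau+\|\alpha_0\|^2+\tau^2\mathcal E\big).$$
The last term is absorbed under the assumption on $\tau$, which proves (a). ∎

Theorems 2 and 3(a) give an exact criterion. Let $d\ge2$, let the initial score be exact, and let $K_\tau\ge1$ be any Lipschitz budget. Then $\mathcal L_\tau\to0$ implies $\mathcal E\to0$ as $\tau\to0$, for all forward Euler flows within the budget, **if and only if $K_\tau$ stays bounded**.

## 6. Conclusion and discussions

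The flow matching loss is a certificate because the carried score is the gradient of some log-density. If the initial score lacks this property, the loss can vanish along any smooth path of densities. Standard explicit integrators lose the property on their own. Two precautions follow: a fitted initial score should be parametrized as a gradient, and the score should be updated by a scheme such as (15) that keeps it a gradient.

These results describe what a small loss implies. They do not show that gradient training finds the fields constructed here, and we make no claim that the experiments in [1] are affected.

Several questions remain open. The fields in Theorem 1(b) are large on sets of small mass, and we have not determined which initial scores can be exploited by uniformly bounded velocities. We also do not know the optimal dependence on $K$ in Theorem 3(a). Finally, our proofs use the torus and nondegenerate diffusion, so the whole space and underdamped Langevin dynamics require further work.
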